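# LANCE: Architecture-Independent Exact Gradient Inversion in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, clients send model updates in place of their data. The SPEAR attack showed that the update of one ReLU layer can reveal a whole batch exactly. It relies on the zeros that the ReLU creates, so it needs no knowledge of the later layers or the loss. However, it takes time exponential in the batch size $b$, and the faster methods with guarantees need a model of the nonzero backpropagated values. We prove that no such model is necessary. For a Gaussian-initialized layer of width polynomial in $b$, our algorithm LANCE *recovers every linearly independent, separated batch exactly in quasi-polynomial time*. The nonzero values may be chosen by an adversary who sees the weights and the data, subject to a moment bound and a non-degeneracy condition. The theorem also covers updates accumulated over any number of steps, as long as each pre-activation moves by a bounded number of standard deviations. The proof learns a surrogate of the update that obeys constant-degree constraints, and shows that a tree of these constraints forces it to expose the inputs.

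## 1 Introduction

**Federated Learning** trains a shared model on data that stays with the clients [1]. A server distributes the weights and collects a gradient, or the result of several gradient steps. Privacy depends on how hard these updates are to invert.

**Exact Gradient Inversion.** The gradient of a linear layer has the form $G=DX^\top$, where $X$ holds the $b$ inputs and $D$ the backpropagated signals. Dimitrov et al. [2] observed that a ReLU sets about half of $D$ to zero, and that these zeros determine the factorization. Their attack, SPEAR, guesses $b-1$ zeros in one column. It works for essentially any nonzero values, and so extends to clipped gradients and multi-step updates, but it needs about $2^b$ guesses. They therefore suggest large aggregated batches as a computational defense.

Dictionary learning heuristics reach larger batches in practice [3]. The associated guarantees assume independent random values, whereas the entries of $D$ come from a network and a training process. This leaves open whether some choice of later layers, loss or local training makes the exponential cost unavoidable.

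**This Work: Inversion for Worst-Case Signals.** We show that no choice satisfying three explicit conditions does so, once the layer has polynomial width. The zeros of $D$ lie on halfspaces of the initial weights, which the server knows. LANCE (**L**ocal **A**mplification of **N**euron **C**onstraints for **E**xact inversion) finds these halfspaces without modelling the values on their other side. To our knowledge, this is the first subexponential-time guarantee in this generality.

**Main Contributions:**

- Exact recovery at polynomial width, with time $2^{O(\log^{2.17}b)}$ in place of $2^{O(b)}$, for adversarial backpropagated values (Theorem 2.1).
- An amplification theorem that turns constant-degree constraints into a Gaussian shift of order $\sqrt{\log b}$ along a hidden input (Theorem 3.2).
- A verification of all the hypotheses for a network trained over many steps with non-vanishing movement of its neurons (Proposition 6.2).

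## 2 Method Overview

**Setting.** Fix inputs $X=(x_1|\dots|x_b)\in\mathbb R^{n\times b}$ and put $u_i=x_i/|x_i|$. The layer has $m$ neurons. Its initial weight matrix $W$ has independent rows $w_j\sim\mathcal N(0,I_n)$, after rescaling. The attacker knows $W$ and the weight update
$$G=DX^\top,\qquad D\in\mathbb R^{m\times b},$$
and possibly the bias update $g=D\mathbf 1$. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for the average and the frequency over $j\le m$, and $\gamma$ for the standard Gaussian measure. Tensors carry the Euclidean norm.

Our assumptions on $D$ involve constants $K\ge1$ and $r\ge0$.

- **(A1) Inactive neurons.** $D_{ji}=0$ whenever $w_j\cdot u_i<-r$.
- **(A2) No spikes.** $(\hat{\mathbb E}D_{ji}^8)^{1/8}\le K(\hat{\mathbb E}D_{ji}^2)^{1/2}$ for each $i$.
- **(A3) No systematic cancellation.** For every $c\in\mathbb R^b$, every $k$ with $c_k\ne0$, and every halfspace $H$,
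$$\hat{\mathbb P}[w_j\in H,\ (Dc)_j\ne0]\ \ge\ \tfrac1K\,\hat{\mathbb P}[w_j\in H,\ w_j\cdot u_k>r]-m^{-1/2}.$$

A single gradient at zero bias satisfies (A1) with $r=0$. Condition (A2) concerns each column separately. Condition (A3) replaces the full-rank hypothesis of [2] and holds for almost all values on the active entries (Lemma 6.1). We assume no independence, no symmetry of signs, and no bound on the condition number of $D$ or $X$.

**Theorem 2.1.** *For all $K\ge1$, $r\ge0$ and $\Delta\in(0,1]$, there are a constant $C$ and a randomized algorithm with the following property. Let $b\ge2$ and $m\ge b^C$. Let $X$ have linearly independent columns with $|u_i-u_k|\ge\Delta$ for $i\neq k$. Let $D$ depend on $W$ and $X$ in any way.*

*Given $W$ and $G$, the algorithm runs in time $\mathrm{poly}(m,n)\cdot2^{C\log^{2.17}b}$. The probability that (A1)–(A3) hold and it fails to return $\{u_1,\dots,u_b\}$ is at most $b^{-10}$. Given $g$ as well, it returns $\{x_1,\dots,x_b\}$.*

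We use exact real arithmetic, with Gaussian sampling and the singular value decomposition as primitives. Unless stated otherwise, $O(\cdot)$ hides constants that depend only on $K,r,\Delta$.

**Low-Rank Decomposition.** As in [2], we factor $G=LR$. Each column of $D$ is a multiple of $Lq_i$ for an unknown vector $q_i$. If $\ell_j$ denotes row $j$ of $L$, then (A1) gives
$$(q_i\cdot \ell_j)^2\,(w_j\cdot u_i+r)\ge0\qquad\text{for all }j. \tag{1}$$
The difficulty is that both $q_i$ and $u_i$ are unknown. Moments of degree about $\log b$ are a natural tool, but they have far more entries than we have neurons.

**A Self-Consistent Surrogate.** We learn a matrix-valued function $\Gamma(w)$ that imitates $\ell_j\ell_j^\top$. It passes tests built from at most three copies of itself, so it approximately inherits the corresponding averages of (1). Polynomially many neurons suffice for this, and we can evaluate $\Gamma$ anywhere.

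**Amplification.** We place $O(\log b)$ copies of the surrogate on a binary tree and push each leaf by a constant amount along $u_i$. The local constraints pass these pushes upward, until one variable near the root moves by order $\sqrt{\log b}$. This is large enough to detect without knowing $q_i$.

**Exact Recovery.** A constant number of detections locates $u_i$ approximately. We then know where to find zeros of column $i$, and a kernel computation gives $q_i$ exactly.

## 3 Amplifying Local Constraints on a Tree

This section concerns only functions on Gaussian space. Proofs omitted from the main text appear in App. B.

### 3.1 The Gaussian Tree

Take a complete binary tree of height $h\ge1$ with $M=2^h$ leaves, and attach an extra vertex $*$ above its root. The $M$ vertices that are not leaves are the *gates*. Let $d(a)$ be the distance from the root to $a$, with the convention $d(*)=0$.

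Take independent standard Gaussian vectors in $\mathbb R^b$: one vector $Z_a$ for each vertex $a\ne*$, and one vector $\xi_a$ for each gate. Put $\nu=(8/9)^{h/2}$ and $\theta=\sqrt{1-\nu^2}\ge1/3$. If $a',a''$ denote the children of $a$, define
$$\zeta_a=\frac{3Z_a-2Z_{a'}-2Z_{a''}}{\sqrt{17}},\qquad \zeta_*=-Z_{\rm root},\qquad Y_a=\theta\zeta_a+\nu\xi_a .$$
Every $\zeta_a$ and every $Y_a$ is standard Gaussian.

**Lemma 3.1.**

1. *There is a vector $\sigma$, with one real entry for each of the Gaussian vectors, that equals $1$ on the leaves and has $|\sigma|^2\le10M$. For any $u$, adding to each Gaussian vector its entry of $\sigma$ times $u$ changes no $Y_a$.*
2. *There are weights $\alpha_a>0$ with $\sum_a\alpha_a\le4M$ and $\nu\alpha_a\le\sqrt M\,(2/3)^{d(a)}$ such that*
$$\sum_{\rm gates}\alpha_aY_a=\nu\sum_{\rm gates}\alpha_a\xi_a-\frac{3\theta}{\sqrt{17}}\sum_{\rm leaves}Z_a .$$
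3. *For an absolute constant $C_0$ and every measurable $E\subseteq\mathbb R^b$, we have $\mathbb P[Y_a\in E\text{ for all gates }a]\ge\gamma(E)^{C_0M}$.*

### 3.2 From Local Constraints to a Large Shift

For an integer $B\ge3$, let $P(t)=(1+s+s^2/2)^{B^4}$ with $s=t/B^3$. This polynomial is positive. Since $|\log(1+s+s^2/2)-s|\le s^2/2$ for all real $s$,
$$|\log P(t)-Bt|\le t^2/(2B^2). \tag{2}$$
Given a function $\phi\ge0$ on $\mathbb R^b$ and a unit vector $u$, set
$$\Phi=\prod_{\rm gates}\phi(Y_a),\qquad \Psi=\Phi\prod_{\rm leaves}P(Z_a\cdot u),\qquad \phi_\zeta(\xi)=\phi(\theta\zeta+\nu\xi).$$

**Theorem 3.2.** *For all $K_0\ge1$ and $r_0\ge0$, there are constants $B,c_1,C_1>0$, independent of $b$ and $h$, with the following property. Let $\phi\ge0$ be bounded and measurable, and suppose that*
$$\mathbb E\phi\ge\tfrac14,\qquad \|\phi\|_{L^4(\gamma)}\le K_0,\qquad \mathbb E[\Psi\cdot(Y_a\cdot u+r_0)]\ge-1\ \text{ for every gate }a. \tag{3}$$
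*Then, with probability at least $e^{-C_1M}$ over $\zeta\sim\gamma$,*
$$\mathbb E_\xi\phi_\zeta\ge e^{-C_1M}\qquad\text{and}\qquad \mathbb E_\xi[\phi_\zeta(\xi)\,\xi\cdot u]\ge c_1\sqrt M\;\mathbb E_\xi\phi_\zeta . \tag{4}$$

*Proof.* Let $\mathrm{KL}(\pi)$ be the relative entropy of a law $\pi$ with respect to the Gaussian law of all the variables. The Gibbs variational principle states that $\mathbb E_\pi f\le\mathrm{KL}(\pi)+\log\mathbb Ee^f$, with equality when the density of $\pi$ is proportional to $e^f$. Applied to linear and quadratic $f$, it shows that any $k$ orthonormal linear functionals $z_1,\dots,z_k$ satisfy
$$\sum_i(\mathbb E_\pi z_i)^2\le2\,\mathrm{KL}(\pi),\qquad \sum_i\mathbb E_\pi z_i^2\le4\,\mathrm{KL}(\pi)+2k. \tag{5}$$
Put $S(\pi)=\mathbb E_\pi\sum_{\rm leaves}Z_a\cdot u$. By (2) and (5),
$$|S(\pi)|\le\sqrt{2M\,\mathrm{KL}(\pi)},\qquad \Big|\mathbb E_\pi\sum_{\rm leaves}\log P(Z_a\cdot u)-BS(\pi)\Big|\le\tfrac14\mathrm{KL}(\pi)+M. \tag{6}$$

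The $Y_a$ at even heights are independent, and so are those at odd heights. Cauchy–Schwarz therefore gives $\mathbb E\Phi^2\le K_0^{2M}$, and hence
$$\mathbb E_\pi\log\Phi\le\tfrac12\mathrm{KL}(\pi)+M\log K_0. \tag{7}$$
Treating the leaves as a third independent group, Hölder's inequality also gives
$$\|\Psi'\|_{L^{4/3}}\le e^{C_2M}\quad\text{for every product $\Psi'$ of a subset of the factors of }\Psi, \tag{8}$$
where $C_2$ depends only on $K_0$ and $B$.

*Step 1: $\mathbb E\Psi$ is large.* In this step the implied constants depend only on $K_0$. The set $\{\phi\ge1/8\}$ has measure at least $(8K_0)^{-2}$, so Lemma 3.1(3) gives $\mathbb E\Phi\ge e^{-O(M)}$. Let $\pi_0$ have density proportional to $\Phi$. From $\log\mathbb E\Phi=\mathbb E_{\pi_0}\log\Phi-\mathrm{KL}(\pi_0)$ and (7), we get $\mathrm{KL}(\pi_0)=O(M)$ and $\mathbb E_{\pi_0}\log\Phi\ge-O(M)$.

Let $\pi_1$ be the translate of $\pi_0$ by $t\,\sigma\otimes u$, where $t=B/25$. This translation does not change $\Phi$. A translation by a vector $z$ adds $z\cdot(\text{mean})+|z|^2/2$ to the relative entropy. By (5) and (6),
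$$\mathrm{KL}(\pi_1)\le2\,\mathrm{KL}(\pi_0)+10t^2M,\qquad S(\pi_1)\ge tM-O(M).$$
The variational principle and (6) now give, for large $B$,
$$\log\mathbb E\Psi\ \ge\ \mathbb E_{\pi_1}\log\Psi-\mathrm{KL}(\pi_1)\ \ge\ (Bt-12.5\,t^2)M-O(BM)\ \ge\ B^2M/100 .$$

*Step 2: the leaves move.* From now on, let $\pi$ have density proportional to $\Psi$. By Step 1, (6) and (7),
$$B^2M/100\ \le\ \mathbb E_\pi\log\Psi-\mathrm{KL}(\pi)\ \le\ BS(\pi)-\tfrac14\mathrm{KL}(\pi)+M(1+\log K_0).$$
For large $B$ this implies $S(\pi)\ge BM/200$ and $\mathrm{KL}(\pi)\le 4BS(\pi)$. By (6), the second inequality gives $\mathrm{KL}(\pi)\le32B^2M$.

*Step 3: one noise variable moves far.* Since $\mathbb E\Psi\ge1$, hypothesis (3) gives $\mathbb E_\pi Y_a\cdot u\ge-r_0-1$. Put $\lambda_a=\mathbb E_\pi\,\xi_a\cdot u$. By Lemma 3.1(2),
$$\nu\sum_a\alpha_a\lambda_a\ge\frac{BM}{200\sqrt{17}}-4M(r_0+1)\ge2M,$$
where we now fix $B$ large enough. Thus $\sum_a(2/3)^{d(a)}\max(\lambda_a,0)\ge2\sqrt M$.

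By (5), $\sum_a\lambda_a^2\le64B^2M$. The gates of depth greater than $d_0$ therefore contribute at most $8B\sqrt M\,\big(\sum_{d>d_0}(8/9)^d\big)^{1/2}$. This is at most $\sqrt M$ for a suitable constant $d_0$. At most $2^{d_0+1}$ gates remain, so one of them has $\lambda_a\ge2c_1\sqrt M$ with $c_1=2^{-d_0-2}$.

*Step 4: return to the Gaussian law.* Fix this gate. Put $F(\zeta)=\mathbb E_\xi\phi_\zeta$ and, where $F>0$, put $\lambda(\zeta)=\mathbb E_\xi[\phi_\zeta\,\xi\cdot u]/F(\zeta)$. The vector $\xi_a$ occurs only in the factor $\phi(Y_a)$. So, under $\pi$, the conditional mean of $\xi_a\cdot u$ given all other variables is $\lambda(\zeta_a)$.

Thus $\lambda(\zeta_a)$ has mean at least $2c_1\sqrt M$, and by (5) it has second moment $O(M)$. Cauchy–Schwarz gives $\pi[\lambda(\zeta_a)\ge c_1\sqrt M]\ge2c_2$ for a constant $c_2>0$. Integrating out $\xi_a$ and using (8) and $\mathbb E\Psi\ge1$, we also have
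$$\pi[F(\zeta_a)<e^{-C_1M}]\le e^{-C_1M}e^{C_2M}\le c_2$$
for large $C_1$. Let $E$ be the set of $\zeta$ that satisfy (4). By Hölder's inequality and (8),
$$c_2\le\pi[\zeta_a\in E]\le e^{C_2M}\gamma(E)^{1/4}.$$
Increasing $C_1$ finishes the proof. ∎

## 4 Learning a Surrogate and Extracting a Direction

In this section, $w_1,\dots,w_m$ are independent standard Gaussian vectors in $\mathbb R^b$. Fix a constant $r_0$ and a number $1\le\Lambda=O(b)$. Take $B,c_1,C_1$ from Theorem 3.2 with $K_0=2K^2$. Let $h\ge1$ be minimal with $c_1^2M\ge4\log(8b)$, so that $M=\Theta(\log b)$. Put
$$\mathcal C=\{A\in\mathbb R^{b\times b}:A\succeq0,\ \operatorname{tr}A\le\Lambda\},\qquad \mathcal B=\{w:|w|^2\le\Lambda\}.$$
The input consists of matrices $A_j\in\mathcal C$ with $A_j=0$ whenever $w_j\notin\mathcal B$. They may depend on all the $w_j$ in any way.

### 4.1 The Surrogate

**Definition 4.1.** A pair $(q,u)$ of unit vectors is *planted* if the numbers $\phi_j=q^\top A_jq$ satisfy
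$$\hat{\mathbb E}\phi_j\ge\tfrac12,\qquad\hat{\mathbb E}\phi_j^4\le K^8,\qquad \phi_j\,(w_j\cdot u+r_0)\ge0\ \text{ for all }j.$$

**Theorem 4.2.** *Let $\beta=b^{-O(1)}$ and let $m\ge b^C$ for a large enough constant $C$. A procedure* SURROGATE *runs in time $m\,2^{O(\log^{2.17}b)}$ and returns a function $\Gamma:\mathbb R^b\to\mathcal C$ that can be evaluated in time $2^{O(\log^{2.17}b)}$. Except with probability $\beta$, the function $\phi=q^\top\Gamma q$ satisfies (3) for every planted pair $(q,u)$.*

The expectation in (3) has degree $\Theta(\log b)$ in $(q,u)$. However, once we condition on the variables outside one gate, only that gate and at most three neighbours vary. What remains is a constant-degree constraint, which we can enforce for all $(q,u)$ at once.

### 4.2 Detecting the Shift

**Lemma 4.3.** *There are a constant $\rho>0$ and a procedure* EXTRACT *that uses $b^{O(1)}$ operations and evaluations of a function $\Gamma:\mathbb R^b\to\mathcal C$, with the following property. If $q,u$ are unit vectors and $\phi=q^\top\Gamma q$ satisfies (3), then with probability $b^{-O(1)}$ it returns a unit vector $y$ with $y\cdot u\ge\rho$.*

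The procedure replaces $q^\top\Gamma q$ by a normalized trace. This loses a factor of order $b$, which the shift in (4) outweighs.

## 5 Final Algorithm and Complexity Analysis

### 5.1 Final Algorithm

**Coordinates.** When $D$ has rank $b$, the row space of $G$ is the span of the inputs. We project the $w_j$ onto it, using an orthonormal basis that depends only on this subspace. The projections are independent standard Gaussian vectors in $\mathbb R^b$, and we keep the names $w_j$ and $u_i$.

Factor $G=LR$ with $L\in\mathbb R^{m\times b}$ and $\hat{\mathbb E}\,\ell_j\ell_j^\top=I_b$. Let $q_i$ be a unit vector such that $Lq_i$ is a multiple of column $i$ of $D$.

**Parameters.** Choose $\kappa>0$ with $K^2(3\kappa)^{3/4}\le\frac12$, and $r_1>0$ with $\mathbb P[\mathcal N(0,4)>r_1]\le\kappa/2$. Put
$$\Lambda=2b/\kappa,\qquad\varepsilon=\Delta/80,\qquad r_0=(r+r_1)/\varepsilon .$$
These determine the constants of Section 4, including $\rho$. For $v\in\mathbb R^b$, define
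$$A_j(v)=\ell_j\ell_j^\top\cdot\mathbf 1\big[\,|\ell_j|^2\le\Lambda,\ |w_j|^2\le\Lambda,\ w_j\cdot v\le r_1\big].$$
Finally, choose $\tau=O(\sqrt{\log b})$ such that $\tau\ge2r+1$ and $p:=e^{-64\tau^2/\Delta^2}\le1/(100Kb)$.

**Rounding.** For a unit vector $y$, put
$$\operatorname{err}_y(q)=\hat{\mathbb P}[\,w_j\cdot y\le-\tau,\ \ell_j\cdot q\ne0\,].$$
The procedure ROUND$(y)$ draws $\lceil8Kb/p\rceil$ independent uniform indices and keeps those with $w_j\cdot y\le-\tau$. It computes the common kernel of the corresponding $\ell_j$. If this kernel is a line $\mathbb Rq$ and $\operatorname{err}_y(q)\le2p^3$, it accepts the line.

> **Algorithm 1: LANCE**
>
> 1. Compute $L$, $R$ and the projected weights.
> 2. Perform $b^{O(1)}$ walks. Each starts at $v=0$ and repeats the following $J=\lceil(\rho\varepsilon)^{-2}\rceil$ times:
>    - Compute $\Gamma$ by running SURROGATE on the matrices $A_j(v)$.
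>    - Set $v\leftarrow v+\rho\varepsilon\cdot$ EXTRACT$(\Gamma)$.
>    - If $v\neq 0$, run ROUND$(v/|v|)$ and record any accepted line.
> 3. Let $\bar Q$ have one nonzero column from each distinct accepted line. Read the inputs from the rows of $\bar Q^{-1}R$.

### 5.2 Analysis

Let $\mathcal E$ be the event that the empirical and Gaussian measures differ by at most $m^{-1/3}$ on $\mathcal B$ and on every intersection of two halfspaces of $\mathbb R^b$. These sets form a class of VC dimension $O(b)$. By the Vapnik–Chervonenkis inequality, $\mathcal E$ fails with probability at most $m^{O(b)}e^{-\Omega(m^{1/3})}$. We take $m$ large enough that $m^{-1/3}\le\min(p^3,\kappa/2)$.

The next two lemmas assume $\mathcal E$ and (A1)–(A3). For large $m$, condition (A3) with $H=\{w\cdot u_k>r\}$ then shows that $D$ has rank $b$.

**Lemma 5.1.** *If $\varepsilon<|u_i-v|\le1$, then $\big(q_i,\frac{u_i-v}{|u_i-v|}\big)$ is planted for the matrices $A_j(v)$.*

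**Lemma 5.2.** *Every line accepted by* ROUND$(y)$ *equals $\mathbb Rq_i$ for some $i$ with $|y-u_i|<\Delta/2$. If $|y-u_i|\le2\varepsilon$, then $\mathbb Rq_i$ is accepted with probability at least $1/2$.*

*Proof of Theorem 2.1.* Fix $i$ and consider a step that starts with $\varepsilon<|u_i-v|\le1$. Suppose that its call to SURROGATE does not fail. By Lemmas 5.1 and 4.3, with probability $p_0=b^{-O(1)}$ the extracted vector $y$ satisfies $y\cdot(u_i-v)\ge\rho\varepsilon$. In that case
$$|u_i-v-\rho\varepsilon y|^2\le|u_i-v|^2-\rho^2\varepsilon^2 .$$
The walk starts at distance $1$ from $u_i$. After at most $J$ such steps we have $|u_i-v|\le\varepsilon$, and then $\big|u_i-v/|v|\big|\le2\varepsilon$.

By Lemma 5.2, each walk therefore accepts $\mathbb Rq_i$ or contains a failed call with conditional probability at least $p_0^J/2=b^{-O(1)}$. Choose the number of walks so that this happens for every $i$, except with probability $b^{-12}$. Then choose $\beta$ so that the probability of any failed call is at most $b^{-12}$. Finally, choose $C$ so that Theorem 4.2 applies and $\mathcal E$ fails with probability at most $b^{-12}$. Outside these three events, the accepted lines are exactly $\mathbb Rq_1,\dots,\mathbb Rq_b$.

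We finish as in [2]. Up to the order of the columns, $D=L\bar Q\operatorname{diag}(s)$ for a vector $s$ with nonzero entries. Hence
$$X^\top=\operatorname{diag}(s)^{-1}\bar Q^{-1}R .$$
Row $i$ of $\bar Q^{-1}R$ gives $\pm u_i$. The vector $y$ that led to its acceptance fixes the sign, because $y\cdot u_i>0$. If $g$ is known, then $s=\bar Q^{-1}L^\top g/m$ fixes the lengths.

Apart from linear algebra, the algorithm makes $b^{O(1)}$ calls to the three procedures. This gives the stated running time. ∎

## 6 Applying the Theorem to Training

**Multi-Step Updates.** Suppose that every change to the layer is a linear combination of per-sample gradients. This covers minibatch SGD, momentum, norm clipping and federated averaging across clients. The total update is then $DX^\top$, where $X$ holds all the inputs used. Moreover, $D_{ji}=0$ unless neuron $j$ was active on $x_i$ at some time.

So (A1) holds if the pre-activation of neuron $j$ on $x_i$, including its bias, never exceeds $w_j\cdot x_i+r|x_i|$. The number of steps does not matter. The attacker may also replace any rows of the update by zero, in which case the assumptions need to hold only for the resulting matrix.

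**Generic Values.** Let $\Omega\subseteq[m]\times[b]$ contain the support of $D$. Call $D$ *generic on $\Omega$* if every square submatrix whose positions contain a perfect matching in $\Omega$ is nonsingular. Almost every matrix supported on $\Omega$ has this property.

**Lemma 6.1.** *Suppose that $m\ge b^2$, that $\Omega$ contains all $(j,k)$ with $w_j\cdot u_k>r$, and that $D$ is generic on $\Omega$. Then (A3) holds.*

**A Complete Example.** Consider the classifier $f(x)=\frac1m\sum_jv_j\operatorname{ReLU}(w_j\cdot x)$ with $N$ classes, where $b<N\le b^2$. The $v_j$ are drawn independently and uniformly from $[-1,1]^N$ and then held fixed. Train $W$ on $b$ unit inputs with distinct labels, using the summed cross-entropy loss and $t\ge1$ gradient steps of size $m\eta$.

**Proposition 6.2.** *For each $r>0$ there are constants $K,C$ with the following property. Let $m\ge b^C$. For every $t$ and almost every $\eta>0$ with $2\eta t\max_i\sum_k|x_i\cdot x_k|\le r$, the total update satisfies (A1)–(A3) with probability at least $1-e^{-b}$.*

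For nearly orthogonal inputs, this allows pre-activations to move by an amount of order $r$, however large the width. If the inputs are linearly independent and separated, LANCE recovers them without knowing the output weights, the labels, the step size or the number of steps.

**Input Gradients.** The roles of weights and data can be exchanged. Let a network begin with $b$ ReLU units whose weight vectors are $x_1,\dots,x_b$, and let the bias of unit $i$ be at most $r|x_i|$. Its input gradients at Gaussian points $w_1,\dots,w_m$ form a matrix $DX^\top$ that satisfies (A1). Under the remaining hypotheses, Theorem 2.1 recovers the directions of the first layer from these non-adaptive gradients, at any depth.

## 7 Related Work

**Gradient Inversion Attacks.** Optimization-based attacks give approximate reconstructions [4, 5], and Kariyappa et al. [6] treat the factorization as source separation. The closest work is SPEAR [2], from which we take the factorization, the kernel step and the recovery of scales. Using an approximate reconstruction to guide its sampling was proposed in [2] and developed in SPEAR++ [3], both empirically.

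Li et al. [7] apply lattice methods after taking all nonzero values of $D$ to be one. Wang et al. [8] prove approximate recovery from one gradient of a specified random network by tensor decomposition. Tansley and Cartis [9] prove identifiability at stationary points of smooth networks. We give a running-time bound for a single layer, with no model of the later computation.

**Dictionary Learning and Subspace Recovery.** The guarantees in [10, 11] use independent supports and values. Awasthi and Vijayaraghavan [12] relax the supports and keep random values. Here the supports are correlated halfspaces and the values are adversarial. For a hyperplane, the subspace recovery algorithm of Hardt and Moitra [13] needs an inlier fraction above $1-1/b$, while (A1) supplies only a constant fraction.

**Learning Halfspaces.** If $q_i$ were known, finding $u_i$ would be a halfspace learning problem with one-sided noise. Our outer walk, which repeatedly guesses a correlated direction, follows work on that problem and on Massart noise [14, 15].

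**Proof Techniques.** Fitting a model by boosting against its own tests comes from regularity lemmas, multicalibration and outcome indistinguishability [16, 17, 18]. Counting transcripts is standard in adaptive data analysis [19]. The gradient in EXTRACT is a Föllmer drift at one time [20]. Lemma 3.1(3) uses the reverse Hölder inequality of Chen, Dafnis and Paouris [21]. We believe that the tree construction and Theorem 3.2 are new.

## 8 Limitations

The running time is quasi-polynomial. We do not know whether polynomial time is possible under (A1)–(A3). The exponent in the width is large and grows with $K$, $r$ and $1/\Delta$, so LANCE is not a practical replacement for [2, 3].

We need a known Gaussian initialization, linearly independent inputs and an exact update. Additive noise and coordinate-wise optimizers such as Adam are not covered.

## 9 Conclusion

The zeros of one polynomially wide ReLU layer, together with its initialization, suffice to recover a batch exactly in quasi-polynomial time. Under (A1)–(A3), no choice of later layers, loss or local training restores an exponential cost. A defense that relies on such a cost must limit the width relative to the batch or break one of the theorem's hypotheses.

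## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[3] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[4] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS, 2019.

[5] J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.

[6] S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. ICML, 2023.

[7] Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260.

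[8] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[9] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[10] D. A. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.

[11] J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere I and II. IEEE Trans. Inf. Theory 63, 2017.

[12] P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.

[13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[14] I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.

[15] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC, 2022.

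[16] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[17] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[18] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[19] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[20] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 2013.

[21] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv. Math. 280, 2015.

## A Broader Impact

The result is asymptotic and gives no attack at present network sizes. It shows that the exponential cost of a known attack is weak evidence of privacy, which favours defenses with formal guarantees.

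## B Deferred Proofs

### B.1 Proof of Lemma 3.1

Let $h(a)$ be the height of $a$, so that leaves have height $0$ and $h(*)=h+1$.

(1) Assign $(4/3)^{h(a)}$ to $Z_a$. Assign $\theta(4/3)^h/\nu=\theta\sqrt M$ to $\xi_*$, and $0$ to every other $\xi_a$. Substitution shows that no $Y_a$ changes. Also $|\sigma|^2\le M\sum_{l\ge0}(8/9)^l+M=10M$.

(2) Take $\alpha_a=(3/2)^{h(a)}$ for $a\ne*$, and $\alpha_*=\frac3{\sqrt{17}}(3/2)^h$. Every $Z_a$ that is not a leaf cancels, and each leaf has coefficient $-3\theta/\sqrt{17}$. The weights sum to at most $M\sum_{l\ge1}(3/4)^l+M=4M$. The bound on $\nu\alpha_a$ follows from $\nu(3/2)^h=\sqrt M$.

(3) We use the following case of [21, Theorem 1(ii)]. If jointly Gaussian standard vectors $Y_a$ have covariance at least $\operatorname{diag}(p_aI)$ with all $p_a>0$, then
$$\mathbb E\prod_af_a(Y_a)\ge\prod_a\big(\mathbb Ef_a(Y_a)^{p_a}\big)^{1/p_a}\qquad\text{for all measurable }f_a\ge0 .$$
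The $b$ coordinates are independent, so it suffices to bound the covariance of one coordinate.

Suppose that $\sum_at_aY_a$ has variance $1$. Put $t_a=0$ on the leaves, and let $\mu_l$ be the Euclidean norm of the $t_a$ at height $l$. Below the root, the coefficient of $Z_a$ is $\theta(3t_a-2t_{{\rm parent}(a)})/\sqrt{17}$. At the root it is $\theta(3t_{\rm root}/\sqrt{17}-t_*)$. The coefficients at each height have norm at most $1$. Since $\theta\ge1/3$,
$$\sqrt8\,\mu_{l+1}\le3\mu_l+3\sqrt{17}\quad(l<h),\qquad \mu_{h+1}\le\mu_h+3 .$$
So $\mu_l^2=O((9/8)^l)$ and $\sum_l(2/3)^l\mu_l^2=O(1)$, with absolute constants.

We may therefore take $p_a=c\,(2/3)^{h(a)}$ for an absolute constant $c>0$. Then $\sum_a1/p_a=O(M)$. Apply the inequality with $f_a=\mathbf 1_E$. ∎

### B.2 Proof of Theorem 4.2

We maintain a function $\Gamma:\mathbb R^b\to\mathcal C$ that vanishes outside $\mathcal B$. The accuracy $\delta=b^{-O(1)}\le1/8$ is fixed at the end of the proof. Put $\delta'=\delta/(5\Lambda)$.

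**The tests.** Attach the tensor $\Gamma(Y_a)$ to each gate and the tensor $(1,Z_a)^{\otimes2B^4}$ to each leaf. For unit vectors $q,u$, each factor of $\Psi$ is the inner product of the corresponding tensor with a tensor of norm $O(1)$ that depends only on $q,u$.

For a gate $a$, let $N_a$ be the tensor product of the tensors at its at most three neighbours. Let $\omega$ collect all the variables that do not occur in $Y_a$. Define
$$T_{a,\omega}(w)=(1,w)\otimes\mathbb E[N_a\mid Y_a=w,\ \omega],\qquad T_0(w)=\big(1,\Gamma(w)^{\otimes3}\big).$$
The conditional expectation uses the Gaussian conditional law, so it is defined for every $w$. There is a bound $U=b^{O(1)}$, independent of $\Gamma$ and $\omega$, on the dimensions of these tests and on their norms on $\mathcal B$.

**Storing a test.** Evaluating $T_{a,\omega}$ recursively would be too slow, so we replace it by an explicit approximation. Fix $\omega$, and let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials. Since $N_a$ does not involve $\xi_a$, the Hermite coefficients of $w\mapsto\mathbb E[N_a\mid Y_a=w,\omega]$ are
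$$\mathbb E[N_a\mathrm{He}_\alpha(Y_a)\mid\omega]=\theta^{|\alpha|}\,\mathbb E[N_a\mathrm{He}_\alpha(\zeta_a)\mid\omega].$$
By Bessel's inequality, the part of degree above $k_0$ has squared $L^2$ norm at most $e^{-\nu^2k_0}b^{O(1)}$. We have $\nu^{-2}=M^{\log_2(9/8)}$ and $\log_2(9/8)<0.17$. So $k_0=O(\log^{1.17}b)$ gives any prescribed inverse-polynomial error.

There are at most $(b+1)^{k_0}$ remaining coefficients, and we estimate them from fresh Gaussian samples. Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha\|_4\le3^{|\alpha|/2}$, so each sample has second moment at most $3^{k_0}b^{O(1)}$. Hence $b^{O(k_0)}$ evaluations of $\Gamma$ give any prescribed inverse-polynomial mean squared error. This step does not use the data.

Tensor the resulting polynomial with $(1,w)$, and project its values onto the ball of radius $U$. Call the result $\tilde T_{a,\omega}$. The projection does not increase the error on $\mathcal B$. By Markov's inequality, we can ensure
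$$\mathbb E_w\big[\mathbf 1_{\mathcal B}\,|\tilde T_{a,\omega}-T_{a,\omega}|\big]\le\delta' \tag{9}$$
with any prescribed inverse-polynomial failure probability.

**The procedure.** Start with $\Gamma=0$. In each round, draw $b^{O(1)}$ fresh values of $\omega$ for each gate and construct the tests $\tilde T_{a,\omega}$. For each of these tests and for $T_0$, compute
$$\operatorname{Res}(T)=\hat{\mathbb E}\big[(A_j-\Gamma(w_j))\otimes T(w_j)\big].$$
Stop if all these residuals have norm at most $\delta$.

Otherwise, choose a test $T$ with a larger residual. Round the entries of $\operatorname{Res}(T)/|\operatorname{Res}(T)|$ toward zero on a grid of inverse-polynomial spacing. This gives a tensor $\Theta$ with $|\Theta|\le1$ and $\langle\Theta,\operatorname{Res}(T)\rangle\ge\delta/2$. View $\Theta$ as a linear map from test values to matrices, and update
$$\Gamma(w)\leftarrow\operatorname{Proj}_{\mathcal C}\Big(\Gamma(w)+\frac{\delta}{2U^2}\,\Theta\,T(w)\Big)\qquad(w\in\mathcal B).$$

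Projection onto the convex set $\mathcal C$ does not increase the distance to $A_j$. Expanding the square, the potential $\hat{\mathbb E}|A_j-\Gamma(w_j)|^2$ therefore drops by at least $\delta^2/(4U^2)$. It starts at no more than $\Lambda^2$, so there are $b^{O(1)}$ rounds.

To evaluate $\Gamma(w)$, we replay the updates at the single point $w$. Each update uses either a stored polynomial or the current value at $w$. This proves both time bounds.

**Generalization.** Fix the procedure's random samples. The *transcript* of a run lists the chosen tests and the tensors $\Theta$. There are $\exp(b^{O(1)})$ possible transcripts. Each determines $\Gamma$ and the tests of the next round without reference to the data.

Apply Hoeffding's inequality and a union bound over the transcripts. If $m\ge b^C$, then with probability at least $1-\beta/3$ the empirical means of
$$\Gamma,\qquad\Gamma^{\otimes4},\qquad\Gamma\otimes T_{a,\omega},\qquad\mathbf 1_{\mathcal B}|\tilde T_{a,\omega}-T_{a,\omega}|$$
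are within $\delta'$ of their Gaussian means, for every transcript and every sampled $\omega$. This event does not involve the $A_j$, so it holds however they were chosen. We also arrange that (9) holds throughout the run with probability at least $1-\beta/3$.

For the current $\Gamma$, define
$$e_a(\omega)=\Big|\hat{\mathbb E}[A_j\otimes T_{a,\omega}(w_j)]-\mathbb E_w[\Gamma(w)\otimes T_{a,\omega}(w)]\Big|\le2\Lambda U .$$
The values of $\omega$ are fresh in each round. If we draw enough of them, then with probability at least $1-\beta/3$ they hit the set $\{e_a>2\delta\}$ in every round and at every gate where this set has measure above $\delta$.

Assume that these three events hold. In the last round, each sampled $\omega$ satisfies
$$e_a(\omega)\le|\operatorname{Res}(\tilde T_{a,\omega})|+2\Lambda\cdot2\delta'+\delta'\le2\delta .$$
So $\{e_a>2\delta\}$ has measure at most $\delta$, and
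$$\|e_a\|_{L^4}\le2\delta+2\Lambda U\delta^{1/4}. \tag{10}$$

**The moment conditions.** Let $(q,u)$ be planted and put $\phi=q^\top\Gamma q$. The first component of $T_0$ gives $\mathbb E\phi\ge\frac12-2\delta\ge\frac14$. Its second component and Young's inequality give
$$\hat{\mathbb E}\phi(w_j)^4\le\hat{\mathbb E}[\phi_j\,\phi(w_j)^3]+\delta\le\tfrac14K^8+\tfrac34\hat{\mathbb E}\phi(w_j)^4+\delta .$$
Hence $\mathbb E\phi^4\le K^8+5\delta\le K_0^4$. In particular, (8) applies.

**The gate conditions.** Fix a gate $a$. The factors of $\Psi$ other than those at $a$ and its neighbours depend only on $\omega$. Call their product $\Psi'(\omega)$. Let $\chi_\omega(w)\ge0$ be the conditional mean of the product of the neighbours' factors, given $Y_a=w$ and $\omega$. Then
$$\mathbb E[\Psi\cdot(Y_a\cdot u+r_0)]=\mathbb E_\omega\Big[\Psi'(\omega)\ \mathbb E_w\big[\phi(w)\chi_\omega(w)(w\cdot u+r_0)\big]\Big].$$
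The inner expectation is a linear functional, of norm $O(1)$, of $\mathbb E_w[\Gamma\otimes T_{a,\omega}]$. The same functional applied to $\hat{\mathbb E}[A_j\otimes T_{a,\omega}(w_j)]$ equals
$$\hat{\mathbb E}\big[\phi_j\,\chi_\omega(w_j)(w_j\cdot u+r_0)\big],$$
which is nonnegative because the pair is planted. So the inner expectation is at least $-O(e_a(\omega))$.

By Hölder's inequality and (8), the whole expression is at least $-O(e^{C_2M}\|e_a\|_{L^4})$. Since $M=O(\log b)$, inequality (10) makes this at least $-1$ for a suitable $\delta=b^{-O(1)}$. ∎

### B.3 Proof of Lemma 4.3

Put $\lambda=c_1\sqrt M$ and $\eta_0=e^{-C_1M}=b^{-O(1)}$.

**Removing $q$.** Draw $\zeta\sim\gamma$ and set $\Gamma_\zeta(\xi)=\Gamma(\theta\zeta+\nu\xi)$. By Theorem 3.2, condition (4) holds with probability at least $\eta_0$. Let $\Sigma$ be the sum of $2\eta_0I$ and an empirical mean of $\Gamma_\zeta$. With $b^{O(1)}$ samples, with probability at least $1/2$,
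$$\mathbb E\Gamma_\zeta+\eta_0I\preceq\Sigma\preceq\mathbb E\Gamma_\zeta+3\eta_0I .$$
Assume both events, and define
$$\psi(\xi)=1+\operatorname{tr}\big(\Sigma^{-1}\Gamma_\zeta(\xi)\big).$$
Then $\mathbb E\psi\le2b$ and $1\le\psi\le V:=1+\Lambda/\eta_0$.

Since $\Sigma^{-1}\succeq qq^\top/(q^\top\Sigma q)$ and $\mathbb E\phi_\zeta\ge\eta_0$, we have $\psi\ge\phi_\zeta/(4\,\mathbb E\phi_\zeta)$. Jensen's inequality, (4) and $\lambda^2\ge4\log(8b)$ give
$$\mathbb E\psi(\xi+\lambda u)=\mathbb E\big[\psi(\xi)e^{\lambda\,\xi\cdot u-\lambda^2/2}\big]\ge\tfrac14e^{\lambda^2/2}\ge e^{\lambda^2/4}\,\mathbb E\psi. \tag{11}$$

**Finding the direction.** Let $f(z)=\mathbb E_\xi\,\psi((z+\xi)/\sqrt2)$. Then $1\le f\le V$ and $\nabla f(z)=\mathbb E_\xi[\xi\,\psi((z+\xi)/\sqrt2)]$. In particular, $|\partial_uf|\le V$. The vector $\nabla f/f$ is the mean of a law whose Gaussian density is at most $V$. So (5) gives
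$$|\nabla f|\le f\sqrt{2\log V}.$$

Put $I(s)=\mathbb E_{z\sim\gamma}f(z+su)=\mathbb E\psi(\xi+su/\sqrt2)$. By (11) and the mean value theorem for $\log I$, some $s\in[0,\sqrt2\lambda]$ has $I'(s)\ge\lambda I(s)/6$. Since $I(s)\ge1$,
$$\mathbb E_{z\sim\gamma}\big[(\partial_uf-\tfrac\lambda{12}f)(z+su)\big]\ge\lambda/12 .$$
So the set $E=\{\partial_uf\ge\lambda f/12\}$ has $\mathcal N(su,I_b)$-measure at least $\lambda/(12V)$. By Cauchy–Schwarz,
$$\gamma(E)\ge e^{-s^2}\big(\lambda/(12V)\big)^2=b^{-O(1)}.$$

The procedure draws $z\sim\gamma$ and estimates $\nabla f(z)$ from $b^{O(1)}$ samples. The error is at most $\lambda/24$ with probability at least $1/2$. It returns the normalized estimate $y$, or any unit vector if the estimate is zero. If $z\in E$ and the estimate is accurate, then $f\ge1$ gives
$$y\cdot u\ge\frac{\lambda/24}{\sqrt{2\log V}+\lambda/24}.$$
The right side is bounded below by a positive constant $\rho$, because $\log V=O(\log b)$ and $\lambda^2\ge\log b$. ∎

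### B.4 Proof of Lemma 5.1

We have $\hat{\mathbb E}(q_i\cdot\ell_j)^2=1$, and (A2) gives $\hat{\mathbb E}(q_i\cdot\ell_j)^8\le K^8$. This is the fourth-moment condition.

Each of the three conditions in $A_j(v)$ removes at most a fraction $\kappa$ of the rows. For the first, apply Markov's inequality to $\hat{\mathbb E}|\ell_j|^2=b$. For the other two, the excluded sets have Gaussian measure at most $\kappa/2$, since $\mathbb E|w|^2=b$ and $|v|\le2$, and we apply $\mathcal E$. By Hölder's inequality,
$$\hat{\mathbb E}\phi_j\ge1-K^2(3\kappa)^{3/4}\ge\tfrac12 .$$

If $\phi_j\ne0$, then $w_j\cdot u_i\ge-r$ and $w_j\cdot v\le r_1$. So $w_j\cdot(u_i-v)/|u_i-v|\ge-(r+r_1)/\varepsilon=-r_0$. ∎

### B.5 Proof of Lemma 5.2

**A nearby input.** Suppose that $|y-u_i|\le2\varepsilon=\Delta/40$. The conditions $w\cdot y\le-\tau$ and $w\cdot u_i\ge-r$ imply $w\cdot(u_i-y)\ge\tau/2$. This event has probability at most $e^{-200\tau^2/\Delta^2}\le p^3$. By (A1) and $\mathcal E$,
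$$\operatorname{err}_y(q_i)\le2p^3. \tag{12}$$

**A distant input.** Suppose that $|y-u_k|\ge\Delta/2$. The variables $w\cdot(u_k+y)/2$ and $w\cdot(u_k-y)/2$ are independent. The first lies in $[-1,1]$ with probability at least $1/2$. The second has standard deviation at least $\Delta/4$. It therefore exceeds $2\tau$ with probability at least $\mathbb P[\mathcal N(0,1)>8\tau/\Delta]\ge2p$.

When both events occur, $w\cdot y\le-\tau$ and $w\cdot u_k>r$. By $\mathcal E$ and (A3), every $q=\sum_lc_lq_l$ with $c_k\ne0$ satisfies
$$\operatorname{err}_y(q)\ge\frac{p-p^3}K-p^3\ge\frac p{2K}>2p^3. \tag{13}$$

**Accepted lines.** At most one $u_i$ lies at distance less than $\Delta/2$ from $y$. By (13), an accepted $q$ has no component along any other $q_k$. This proves the first claim.

Now let $|y-u_i|\le2\varepsilon$. By (12), all the kept rows are orthogonal to $q_i$, except with probability $2p^3\lceil8Kb/p\rceil\le1/4$.

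Consider the part of the kernel that lies in $\operatorname{span}\{q_k:k\ne i\}$. While it is nonzero, (13) shows that each draw lowers its dimension with probability at least $p/(2K)$. It vanishes after at most $2Kb/p$ draws in expectation. By Markov's inequality, it vanishes within our budget with probability at least $3/4$.

If both events occur, the kernel is $\mathbb Rq_i$, and (12) shows that it is accepted. ∎

### B.6 Proof of Lemma 6.1

By genericity, the rank of any submatrix of $D$ equals the size of its largest matching in $\Omega$. Let $c_k\ne0$, and suppose that $(Dc)_j=0$ on $b$ rows with $(j,k)\in\Omega$. On these rows, column $k$ lies in the span of the other columns.

A largest matching of these rows to the other $b-1$ columns leaves some row free, and this row can be matched to $k$. So adding column $k$ raises the rank, which is a contradiction. Hence at most $b-1\le\sqrt m$ rows have both $w_j\cdot u_k>r$ and $(Dc)_j=0$. This implies (A3). ∎

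### B.7 Proof of Proposition 6.2

At step $s$, let $\delta_k(s)$ be the one-hot label of $x_k$ minus its softmax prediction. Let $a_{jk}(s)\in\{0,1\}$ record whether neuron $j$ is active on $x_k$. Then
$$D_{jk}=\eta\sum_{s<t}a_{jk}(s)\;v_j\cdot\delta_k(s).$$

**(A1).** We have $|v_j\cdot\delta_k(s)|\le2$, so no pre-activation moves by more than $r$. A neuron with $w_j\cdot x_k<-r$ is never active on $x_k$. A neuron with $w_j\cdot x_k>r$ is always active on it.

**(A2).** By Gaussian concentration and Hoeffding's inequality, the following hold for all $k$ with probability at least $1-e^{-b}$:
$$\hat{\mathbb E}|w_j\cdot x_k|\le1,\qquad \hat{\mathbb E}\big[\mathbf 1[w_j\cdot x_k>r]\,v_jv_j^\top\big]\succeq\tfrac16\,\mathbb P[\mathcal N(0,1)>r]\,I_N .$$
By the first bound, all logits stay in $[-1-r,1+r]$. So the coordinate of $\delta_k(s)$ at the correct label is at least $1/(1+e^{2+2r})$. Hence $\bar\delta_k=\eta\sum_s\delta_k(s)$ has norm at least $\eta t/(1+e^{2+2r})$.

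On the rows that are always active, $D_{jk}=v_j\cdot\bar\delta_k$. The second bound therefore gives $\hat{\mathbb E}D_{jk}^2\ge c(r)(\eta t)^2$ for a constant $c(r)>0$. Since $|D_{jk}|\le2\eta t$, condition (A2) follows.

**(A3).** Fix one of the finitely many arrays $(a_{jk}(s))$. Let $\Omega$ be the set of pairs that are active at some step. Run the dynamics with each ReLU replaced by multiplication by $a_{jk}(s)$. The resulting matrix $D/\eta$ is a real-analytic function of $\eta$, $W$ and the $v_j$ on the whole parameter space.

Let $e_k$ be the one-hot label of $x_k$. At $\eta=0$ and $W=0$, the entries of $D/\eta$ are
$$\Big(\sum_sa_{jk}(s)\Big)\,v_j\cdot(e_k-\mathbf 1/N).$$
The vectors $e_k-\mathbf 1/N$ are linearly independent, because the labels are distinct and $N>b$. Varying the $v_j$ therefore produces every matrix supported on $\Omega$.

So each minor that has a perfect matching in $\Omega$ is a nonzero analytic function, and it vanishes only on a null set. Take the union of these null sets over all arrays and minors, and apply Fubini's theorem. For almost every $\eta$, the true matrix $D$ is almost surely generic on its own set $\Omega$. Lemma 6.1 gives (A3). ∎
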